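\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label=(\roman*)}
\definecolor{shade}{rgb}{.85,.88,1}
\newcommand*\shadebox[1]{\colorbox{shade}{\hspace{1em}#1\hspace{1em}}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{\textsc{Projections onto hyperbolas in Banach spaces and the UMD property}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
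For a Banach space $E$ and $\gamma\neq0$, the bilinear constraint $f(x)=\gamma$ defines a hyperbola in $E\times E^*$. We prove that some equivalent norm admits a continuous nearest point map around this hyperbola if and only if $E$ is a UMD space. In that case we give a global projection formula and determine exactly which H\"older exponents are possible. Unless $E$ is isomorphic to a Hilbert space, the map is never locally Lipschitz, and the norm is never an $\ell_2$-sum of norms on the two factors.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{empheq}[box=\shadebox]{equation}
E\neq\{0\}\text{ is a real Banach space and } Z:=E\times E^*.
\end{empheq}
By a \emph{norm on $Z$} we always mean one equivalent to the product norm. For $\gamma\in\RR$, we study the \emph{bilinear constraint set}, or \emph{hyperbola},
\begin{empheq}[box=\shadebox]{equation}
C_\gamma:=\{z\in Z\mid q(z)=\gamma\},\quad\text{where } q(x,f):=f(x),
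\end{empheq}
and its set-valued metric projection $P_{C_\gamma}$. Such constraints occur in Elser's factorization algorithms \cite{Elser}. For a Hilbert space $E$ and $\gamma\ne0$, Bauschke, Krishan Lal and Wang \cite{BLW} showed that $C_\gamma$ is proximinal, although it is weakly dense when $\dim E=\infty$. They computed $P_{C_\gamma}$ from one scalar equation and observed that it is single-valued and Lipschitz near each point of $C_\gamma$.

The set $C_\gamma$ is defined without any norm. It is thus natural to ask for which $E$ a suitable norm restores this picture. Continuity of projections onto nonconvex sets has been characterized for a given uniformly convex norm by Bernard, Thibault and Zlateva \cite{BTZ}; see also \cite{Ivanov}. The sufficient conditions in \cite{BR,GP} weigh the convexity of the ball against the nonconvexity of the set. For a quadric, such a comparison calls for a modulus of convexity of power type $2$, and $Z$ has such a norm only if $E$ is isomorphic to a Hilbert space. Nevertheless, the answer turns out to be a much larger class.

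\emph{We aim to show that the class consists exactly of the UMD spaces, and to find the best possible regularity of the projection.}

More precisely, let $\gamma\neq0$. We prove the following.
\begin{enumerate}
\item For some norm on $Z$, $P_{C_\gamma}$ has a continuous selection around $C_\gamma$ if and only if $E$ is UMD (Theorem~\ref{t:main}). The norm can then be chosen so that a formula like that of \cite{BLW} holds on all of $Z$ (Theorem~\ref{t:formula}).
\item The selection can be made locally $\alpha$-H\"older if and only if, in addition, $E$ and $E^*$ have type $1+\alpha$ (Theorem~\ref{t:holder}).
\item If the norm in (i) is an $\ell_2$-sum of norms on $E$ and $E^*$, then $E$ is isomorphic to a Hilbert space (Theorem~\ref{t:sum}).
\end{enumerate}

The closest earlier result, and an essential tool here, is due to Kalton, Konyagin and Vesel\'y \cite{KKV}. In the spirit of Burkholder \cite{Burk}, they described the quadratic forms that are differences of convex functions in terms of UMD operators. Our norm is built from their control function. Most of our work lies in the converse direction, where a control function has to be extracted from an arbitrary norm. That norm is not assumed to be smooth or strictly convex, $E$ is not assumed to be reflexive, and the neighborhood of $C_\gamma$ need not be uniform.

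Section~\ref{s:aux} collects auxiliary results. Section~\ref{s:umd} constructs the norm and computes the projection. Section~\ref{s:nec} draws the consequences of a continuous projection, and Section~\ref{s:char} contains the characterizations. For convex analysis we refer to \cite{Phelps}, and for type, cotype and martingales to \cite{Pisier}.

\section{Auxiliary results}\label{s:aux}

Put $[(x,f),(y,g)]:=f(y)+g(x)$. This symmetric bilinear form satisfies
\[
q(z+h)=q(z)+[z,h]+q(h),\qquad [z,z]=2q(z).
\]
The operator $S\colon Z\to Z^*\colon z\mapsto[z,\cdot]$ is an isomorphic embedding, and it is onto exactly when $E$ is reflexive. Given a norm $\|\cdot\|$ on $Z$, with closed balls $B(y,\rho)$ and $B:=B(0,1)$, we set
\[
\sigma(z):=\sup_{v\in B}[z,v]=\|Sz\|,\qquad \Phi:=\tfrac12\|\cdot\|^2,\qquad \Psi:=\tfrac12\sigma^2 .
\]
Thus $\sigma$ is another norm on $Z$. Second differences are denoted by
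$\Delta^2_hg(z):=g(z+h)+g(z-h)-2g(z)$.

\begin{definition}
A norm on $Z$ is \emph{regular for $C_\gamma$} if there are an open set $U\supseteq C_\gamma$ and a continuous map $\pi\colon U\to Z$ with $\pi(y)\in P_{C_\gamma}(y)$ for all $y\in U$. It is \emph{$\alpha$-regular}, where $0<\alpha\le1$, if $\pi$ can be taken locally $\alpha$-H\"older.
\end{definition}

A Banach space is \emph{UMD} if there is a constant $K$ such that
$\EE\|\sum\ve_kd_k\|^2\le K\,\EE\|\sum d_k\|^2$
for all finite martingale difference sequences $(d_k)$ in it and all signs $\ve_k$. Examples are the spaces $L_p$ with $1<p<\infty$. UMD spaces are reflexive, and the property passes to subspaces, duals and finite products.

\begin{fact}[Kalton--Konyagin--Vesel\'y]\label{f:kkv}
The following are equivalent:
\begin{enumerate}
\item $E$ is UMD.
\item On some open ball of $Z$ there is a continuous function $g$ with $\Delta_h^2g(w)\ge|q(h)|$ whenever $w\pm h$ lie in the ball.
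\item There is a continuous, even, $2$-homogeneous $N\colon Z\to\RR$ such that $N+q$ and $N-q$ are convex.
\end{enumerate}
\end{fact}

This is \cite[Theorem~2.12, Corollary~2.7 and Proposition~2.15]{KKV} applied to $q$. Indeed, the embedding $S$ is a UMD operator exactly when $Z$ is UMD, the ball in (ii) may be translated to the origin, and $N$ may be symmetrized.

\begin{fact}[{see \cite{Pisier,Kwapien}}]\label{f:type}
Let $Y$ be a Banach space.
\begin{enumerate}
\item If $Y$ is UMD, then it has finite cotype. If it is UMD and has cotype $s\in\left[2,\infty\right[$, then it has an equivalent norm $\|\cdot\|_*$ with $\Delta_h^2(\|\cdot\|_*^s)(y)\ge c\|h\|_*^s$ for some $c>0$ and all $y,h$.
\item If $Y^*$ has type $1+\alpha$, then $Y$ has cotype $1+1/\alpha$.
\item If $Y$ and $Y^*$ have type $2$, then $Y$ is isomorphic to a Hilbert space.
\end{enumerate}
\end{fact}

A minimizer is \emph{strong} if every minimizing sequence converges to it.

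\begin{fact}[{Ekeland, Stegall; see \cite{Phelps}}]\label{f:var}
Let $g$ be a continuous function on a Banach space $Y$.
\begin{enumerate}
\item If $g(y_0)\le\inf g+\ve$ and $\delta>0$, then there is $y\in B(y_0,\delta)$ with $g(y)\le g(y_0)$ that minimizes $g+(\ve/\delta)\|\cdot-y\|$. If $g$ is G\^ateaux differentiable at $y$, then $\|g'(y)\|\le\ve/\delta$.
\item If $Y$ is reflexive and $g\ge c\|\cdot\|^2-c'$ with $c>0$, then $g-\xi$ has a strong minimizer for a dense set of $\xi\in Y^*$.
\end{enumerate}
\end{fact}

For $\xi$ as in (ii), any minimizers of $g-\xi_n$ converge to the minimizer of $g-\xi$ when $\xi_n\to\xi$, because they form a bounded minimizing sequence.

The next lemma is a variant of the familiar link between smooth bump functions and type \cite[Chapter~V]{DGZ}.

\begin{lemma}\label{l:type}
Let $Y$ be a Banach space and $1<p\le2$. Suppose that $\psi\colon B(\bar y,2\delta)\to\RR$ is minimized at $\bar y$, that $\psi(y)\ge\psi(\bar y)+m$ for some $m>0$ and all $y$ with $\|y-\bar y\|\ge\delta$, and that
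$\Delta_k^2\psi(y)\le L\|k\|^p$ whenever $\|y-\bar y\|\le\delta$ and $\|k\|\le\delta$.
Then $Y$ has type $p$.
\end{lemma}

\begin{proof}
Let $\sum_{i\le n}\|k_i\|^p\le\ve\le\delta^p$, and put $M_j:=\sum_{i\le j}\ve_ik_i$ with independent random signs $\ve_i$. Let $\tau$ be the first $j$ with $\|M_j\|\ge\delta$, or $n$ if there is none. Then
\[
m\,\mathbb P(\|M_n\|\ge\delta)\le\EE\psi(\bar y+M_\tau)-\psi(\bar y)\le L\ve/2 .
\]
By the Kahane and Paley--Zygmund inequalities, $\mathbb P(\|M_n\|\ge\frac12\EE\|M_n\|)$ is bounded below by a positive absolute constant. So $\EE\|M_n\|\le2\delta$ once $\ve$ is small enough, independently of $n$ and the $k_i$. By homogeneity, $Y$ has type $p$.
\end{proof}

\section{Projections onto $C_\gamma$ when $E$ is UMD}\label{s:umd}

In this section $E$ is UMD, and $s\in\left[2,\infty\right[$ is any number such that $Z$ has cotype $s$.

\subsection{Finding the norm}

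Write $E=X\oplus F$, where $F$ is closed and $X\ne\{0\}$ is isomorphic to a Hilbert space, with Hilbert norm $|\cdot|$. One may always take $X$ to be a line. Put $Y:=F\times F^*$. After the rotation of $X\times X$ by $\pi/4$ used in \cite{BLW}, we have
\[
Z=X\times X\times Y,\qquad q(u,v,y)=\tfrac12|u|^2-\tfrac12|v|^2+q(y).
\]
Let $N$ be the restriction to $Y$ of the function in Fact~\ref{f:kkv}(iii), and let $\|\cdot\|_*$ be a norm on $Y$ as in Fact~\ref{f:type}(i). For $|\lambda|\le1$, the function $N+\lambda q$ is convex and even and vanishes at $0$, so it is nonnegative. Hence
\begin{equation}\label{e:norm}
\tfrac12\|(u,v,y)\|^2:=\tfrac12|u|^2+\tfrac12|v|^2+\Theta(y),\qquad\text{where }\Theta:=N+\tfrac12\|\cdot\|_*^2,
\end{equation}
defines a norm on $Z$, and $\Phi+q$ and $\Phi-q$ are convex.

On a bounded interval $[0,R]$, the function $t\mapsto Kt^2-t^s$ is convex and increasing if $K$ is large. So $K\|\cdot\|_*^2-\|\cdot\|_*^s$ is convex on the corresponding ball. It follows that on each bounded set there is $c>0$ with
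\begin{equation}\label{e:uc}
\Delta_h^2(\Theta+\lambda q)(y)\ge c\|h\|^s\quad(|\lambda|\le1),\qquad \Delta_h^2\Phi(z)\ge c\|h\|^s .
\end{equation}

\subsection{Finding the projection}

Fix $z_0=(u_0,v_0,y_0)$. For $|\lambda|\le1$, the function $y\mapsto\Theta(y-y_0)+\lambda q(y)$ differs from $(\Theta+\lambda q)(y-y_0)$ by an affine function. It is therefore coercive and uniformly convex on bounded sets, both uniformly in $\lambda$. So it has a unique minimizer $y(\lambda)$, which depends continuously on $\lambda\in[-1,1]$. Comparing two minimizers shows that $q(y(\lambda))$ is nonincreasing in $\lambda$. Thus
\[
H(\lambda):=\frac{|u_0|^2}{2(1+\lambda)^2}-\frac{|v_0|^2}{2(1-\lambda)^2}+q(y(\lambda))-\gamma
\]
is continuous and nonincreasing on $\left]-1,1\right[$.

\begin{theorem}\label{t:formula}
Let $\gamma\in\RR$. For the norm \eqref{e:norm}, exactly one of the following holds:
\begin{enumerate}
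\item $H(\lambda)=0$ for some $\lambda\in\left]-1,1\right[$. Then
\[
P_{C_\gamma}(z_0)=\Big\{\Big(\frac{u_0}{1+\lambda},\frac{v_0}{1-\lambda},y(\lambda)\Big)\Big\}.
\]
\item $H<0$ on $\left]-1,1\right[$. Then $u_0=0$ and
\[
P_{C_\gamma}(z_0)=\big\{(u,v_0/2,y(-1))\ \big|\ |u|^2=-2H(-1^+)\big\}.
\]
\item $H>0$ on $\left]-1,1\right[$. Then $v_0=0$ and
\[
P_{C_\gamma}(z_0)=\big\{(u_0/2,v,y(1))\ \big|\ |v|^2=2H(1^-)\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $L_\lambda(z):=\Phi(z-z_0)+\lambda(q(z)-\gamma)$. If some minimizer of $L_\lambda$ lies in $C_\gamma$, then $P_{C_\gamma}(z_0)=C_\gamma\cap\operatorname{argmin}L_\lambda$.

(i): The displayed point is the only minimizer of $L_\lambda$, and $q-\gamma$ equals $H(\lambda)=0$ there.

(ii): If $u_0\neq0$, then $H(-1^+)=+\infty$. Hence $u_0=0$, and $L_{-1}$ does not depend on $u$. Its minimizers are the points $(u,v_0/2,y(-1))$ with $u\in X$. At such a point, $q-\gamma=\frac12|u|^2+H(-1^+)$, and $H(-1^+)\le0$.

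(iii): Argue in the same way with $L_1$.
\end{proof}

\begin{remark}
For $F=\{0\}$ this is the Hilbert space formula of \cite[Sections~3--5]{BLW}. The multiplier argument is the usual one for a single quadratic constraint \cite{More}.
\end{remark}

\subsection{Continuity of the projection}

\begin{theorem}\label{t:tube}
Let $\gamma\ne0$, let $d$ be the distance to $C_\gamma$ in the norm \eqref{e:norm}, and put $\rho_\gamma:=\inf_{C_\gamma}\sigma>0$. Then $P_{C_\gamma}$ is single-valued on $\{d<\rho_\gamma\}$. For each $\theta\in\left]0,1\right[$ there is $K$ such that, on $\{d\le\theta\rho_\gamma\}$,
\[
\|P_{C_\gamma}(z_0)-P_{C_\gamma}(z_0')\|\le2\|z_0-z_0'\|+K\|z_0-z_0'\|^{1/(s-1)} .
\]
\end{theorem}

\begin{proof}
Let $z\in P_{C_\gamma}(z_0)$ minimize $L_\lambda$ as in the preceding proof. Then $\lambda Sz\in\partial\Phi(z_0-z)$, so
\[
z_0=z+tb,\qquad t=\lambda\sigma(z),\qquad\|b\|=1,\qquad[z,b]=\sigma(z).
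\]
(If $\lambda=0$, such a $b$ exists by reflexivity.) When $d(z_0)<\rho_\gamma$ we get $|\lambda|<1$, which is case (i) of Theorem~\ref{t:formula}. From $L_\lambda(z)\le L_\lambda(z_0)$ we obtain $t^2/2\le\lambda(q(z_0)-\gamma)$. So $t$ is $d(z_0)$ times the sign of $q(z_0)-\gamma$, and it is a $1$-Lipschitz function of $z_0$.

Now let $z_0,z_0'\in\{d\le\theta\rho_\gamma\}$, with data $z,t,b$ and $z',t',b'$. The functional $Sz/\sigma(z)$ is a subgradient of $\Phi$ at $b$, and
\[
[z,b-b']/\sigma(z)=\Phi(b')-\Phi(b)-[z,b'-b]/\sigma(z).
\]
The right side is at least $|q(b-b')|$, because $\Phi\pm q$ are convex. By \eqref{e:uc} at the midpoint of $b$ and $b'$, it is also at least $c\|b-b'\|^s$ for a constant $c>0$. Taking a convex combination and adding the symmetric inequality gives
\[
[z-z',b-b']\ge2\theta\rho_\gamma|q(b-b')|+2(1-\theta)\rho_\gamma c\|b-b'\|^s .
\]
On the other hand, $z-z'=e-t(b-b')$, where $e:=z_0-z_0'-(t-t')b'$ has norm at most $2\|z_0-z_0'\|$. Therefore
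\[
[z-z',b-b']\le2\|S\|\,\|z_0-z_0'\|\,\|b-b'\|+2\theta\rho_\gamma|q(b-b')| .
\]
Hence $\|b-b'\|^{s-1}$ is at most a constant times $\|z_0-z_0'\|$. Insert this into $z-z'=e-t(b-b')$.
\end{proof}

\section{Consequences of a continuous projection}\label{s:nec}

In this section $E$ is arbitrary, $\gamma\ne0$, and $\|\cdot\|$ is regular for $C_\gamma$, with selection $\pi\colon U\to C_\gamma$. Passing to the norm $\|(x,-f)\|$ if necessary, we assume $\gamma>0$. Multiplying the norm by a small constant, we also assume
\begin{equation}\label{e:normalize}
|q|\le\tfrac12\Psi .
\end{equation}
Put $Z_+:=\{q>0\}$. For $\eta\in\{-1,1\}$, $y\in Z$ and $\rho\ge0$, define
\[
T_\eta(y,\rho):=\sup_{B(y,\rho)}\eta q,\qquad W_\eta(y):=\sup_{v\in B}\big([y,v]+\eta q(v)\big).
\]
The function $T_\eta$ is locally Lipschitz, and $W_\eta$ is convex and Lipschitz.

\subsection{Balls that touch the hyperbolas}

\begin{lemma}\label{l:max}
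Let $\bar z\in Z_+$. For every sufficiently small $r>0$, the following holds on the open set
\[
\Omega:=\{y/\rho\mid\|y-\bar z\|<4r,\ 0<\rho<2r\}.
\]
The supremum defining $W_\eta$ is attained at a unique point $v_\eta(\cdot)$, the map $v_\eta$ is continuous, and $W_\eta$ is Fr\'echet differentiable with $W_\eta'=Sv_\eta$. If $\pi$ is locally $\alpha$-H\"older, then $y\mapsto v_\eta(y/r)$ is $\alpha$-H\"older on $B(\bar z,3r)$.
\end{lemma}

\begin{proof}
Put $V:=\eta T_\eta(y,\rho)$ and $\kappa:=\sqrt{V/\gamma}$. At $(y,\rho)=(\bar z,0)$ we have $V=q(\bar z)>0$ and $y/\kappa\in C_\gamma$. So for small $r$, and for $(y,\rho)$ as in the definition of $\Omega$, the number $V$ is bounded away from $0$ and $y/\kappa$ lies in a prescribed ball inside $U$.

For $\rho>0$, the distance from $y$ to $C_V=\kappa C_\gamma$ equals $\rho$. It is at least $\rho$ because $q$ has no local extrema. It is at most $\rho$ because, if $p_n\in B(y,\rho)$ and $q(p_n)\to V$, then $\sqrt{V/q(p_n)}\,p_n\in C_V$. Consequently $p:=\kappa\pi(y/\kappa)$ maximizes $\eta q$ over $B(y,\rho)$. Since
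\begin{equation}\label{e:TW}
\eta q(y+\eta\rho v)=\eta q(y)+\rho^2\big([y/\rho,v]+\eta q(v)\big),
\end{equation}
the point $v=\eta(p-y)/\rho$ attains the supremum in $W_\eta(y/\rho)$. For fixed $\rho$ it is continuous in $y$, and it is $\alpha$-H\"older if $\pi$ is so on the prescribed ball.

Every maximizer $v$ yields a subgradient $Sv$ of $W_\eta$. A convex function with a continuous selection of subgradients on an open set is Fr\'echet differentiable there. As $S$ is injective, the maximizer is unique.
\end{proof}

For the rest of this subsection, fix such $\bar z$ and $r$, and let $z\in B(\bar z,r)$. Recall that $\xi\in\partial\sigma(z)$ means $\xi\in Z^*$, $\xi\le\sigma$ and $\xi(z)=\sigma(z)$. The first of the next two lemmas uses a Br\o ndsted--Rockafellar argument. The second adapts Vlasov's method for continuous metric projections \cite{Vlasov}.

\begin{lemma}\label{l:face}
Every $\xi\in\partial\sigma(z)$ has the form $Sb$ with $b\in B$, and the following hold:
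\begin{enumerate}
\item If $(v_i)$ is a net in $B$ and $Sv_i\to Sb$ weak$^*$, then $q(v_i-b)\to0$.
\item If $b\pm h\in B$, then $q(h)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\eta$ and put $g:=W_\eta-\xi$. Since $W_\eta\ge\sigma-\sup_B|q|$, the function $g$ is bounded below. Since $W_\eta(y+tz)\le W_\eta(y)+t\sigma(z)$, we have $g(y+tz)\le g(y)$ for $t\ge0$.

Given $n\ge1$, choose $y_0$ with $g(y_0)\le\inf g+1/n$, and then $t\ge1/r$ with $\|y_0\|\le rt$. We have $B(y_0+tz,rt)\subseteq tB(z,2r)\subseteq\Omega$. Apply Fact~\ref{f:var}(i) at $y_0+tz$ with radius $rt$. It gives $y_n\in\Omega$ such that, with $v_n:=v_\eta(y_n)$,
\[
g(y_n)\le\inf g+\frac1n,\qquad\|Sv_n-\xi\|\le\frac1{nrt}\le\frac1n,\qquad\|y_n\|\le t(\|z\|+2r).
\]
So $v_n$ converges to a point $b\in B$ with $Sb=\xi$, and $b$ does not depend on $\eta$. Moreover, $[y_n,v_n-b]=(Sv_n-\xi)(y_n)\to0$. Hence
\[
\inf g=\lim_n\big([y_n,v_n-b]+\eta q(v_n)\big)=\eta q(b).
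\]
Thus for each $\ve>0$ there is $y$ with $g(y)\le\eta q(b)+\ve$, that is,
\[
\eta q(v-b)\le\ve-[y+\eta b,v-b]\qquad\text{for all }v\in B .
\]
As $\ve$ and $\eta$ are arbitrary, (i) follows by taking $v=v_i$, and (ii) by averaging over $v=b\pm h$.
\end{proof}

\begin{lemma}\label{l:vlasov}
For each $\eta\in\{-1,1\}$ and $\ve>0$ there is $b\in B$ such that
\[
r\eta q(v-b)\le[z,b-v]+\ve\qquad\text{for all }v\in B .
\]
\end{lemma}

\begin{proof}
Consider the closed set
\[
M:=\{(y,\rho)\mid\|y-z\|\le\rho\le r,\ T_\eta(y,\rho)\le\eta q(z)+\ve\rho\},
\]
which contains $(z,0)$. Order it by $(y,\rho)\preceq(y',\rho')\Leftrightarrow\|y'-y\|\le\rho'-\rho$. Every chain is a Cauchy net, and its limit is an upper bound. So $M$ has a maximal element $(y,\rho)$. We claim that $\rho=r$.

\textbf{Case 1:} $\rho=0$, so $y=z$. Choose $v_0\in B$ with $[z,v_0]\ge\sigma(z)-\ve/2$. Uniformly in $v\in B$,
\[
\eta q(z+\eta t(v-v_0))\le\eta q(z)+t\ve/2+O(t^2)\qquad(t\downarrow0).
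\]
Hence $(z-\eta tv_0,t)\in M$ for small $t>0$, contradicting maximality.

\textbf{Case 2:} $0<\rho<r$. Put $v_0:=v_\eta(y/\rho)$, $y_t:=y-\eta tv_0$ and $v_t:=v_\eta(y_t/(\rho+t))$. Then $v_t\to v_0$ as $t\downarrow0$, and \eqref{e:TW} gives
\[
T_\eta(y_t,\rho+t)=\eta q\big(y+\eta\rho v_t+\eta t(v_t-v_0)\big)\le T_\eta(y,\rho)+o(t).
\]
Hence $(y_t,\rho+t)\in M$ for small $t>0$, again a contradiction.

So $\rho=r$, and $y=z-\eta rb$ with $b\in B$. For $v\in B$ we obtain $\eta q(z+\eta r(v-b))\le\eta q(z)+\ve r$. Expanding $q$ gives the assertion.
\end{proof}

\begin{proposition}\label{p:touch}
There is exactly one $b(z)\in B$ with $[z,b(z)]=\sigma(z)$. The norm $\sigma$ is G\^ateaux differentiable at $z$ with derivative $Sb(z)$, and
\begin{equation}\label{e:touch}
r\,|q(v-b(z))|\le[z,b(z)-v]\qquad\text{for all }v\in B .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\eta$, and let $c_n\in B$ be given by Lemma~\ref{l:vlasov} with $\ve=1/n^2$. Testing with $v=c_n+(v'-c_n)/n$, where $v'\in B$, shows that $[z,c_n]\ge\sigma(z)-O(1/n)$. So a subnet of $(Sc_n)$ converges weak$^*$ to an element of $\partial\sigma(z)$. By Lemma~\ref{l:face}, this element is $Sb_\eta$ for some $b_\eta\in B$, and along the subnet
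\[
q(v-c_n)=q(v-b_\eta)-[v-b_\eta,c_n-b_\eta]+q(c_n-b_\eta)\to q(v-b_\eta).
\]
Therefore
\begin{equation}\label{e:oneside}
r\eta q(v-b_\eta)\le[z,b_\eta-v]\qquad\text{for all }v\in B .
\end{equation}
For $\eta=1$, this says that $b_1$ attains the supremum in $W_1(y)$ at $y:=z/r-b_1\in\Omega$.

Let $b'\in B$ satisfy $[z,b']=\sigma(z)$. Lemma~\ref{l:face}(ii), applied at the midpoint of $b_1$ and $b'$, yields $q(b'-b_1)=0$. So $b'$ attains the same supremum, and $b'=b_1$ by Lemma~\ref{l:max}. In particular $b_{-1}=b_1$, and \eqref{e:oneside} gives \eqref{e:touch}. Finally, $\partial\sigma(z)=\{Sb_1\}$ by Lemma~\ref{l:face}.
\end{proof}

\subsection{Reflexivity}

\begin{proposition}\label{p:refl}
$E$ is reflexive.
\end{proposition}

\begin{proof}
The function $\psi:=\frac14\sigma^4-q$ has a negative infimum, grows like $\|\cdot\|^4$, and is at least $\frac14\sigma^4$ outside $Z_+$. Hence, for every $\xi\in Z^*$ of sufficiently small norm,
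\[
-\infty<\inf_Z(\psi-\xi)<\inf_{Z\setminus Z_+}(\psi-\xi).
\]
By Proposition~\ref{p:touch}, $\psi$ is G\^ateaux differentiable on $Z_+$, with derivative $S(\sigma(z)^3b(z)-z)$. Fact~\ref{f:var}(i) now gives $z_n\in Z_+$ with $\psi'(z_n)\to\xi$. So the closed subspace $S(Z)$ contains a ball, and $S$ is onto.
\end{proof}

From now on we identify $Z^*$ with $Z$ through $S$. Then $\Phi$ and $\Psi$ are Fenchel conjugates of each other.

\subsection{Finding a control function}

We first restate \eqref{e:touch} in terms of $\Phi$.

\begin{lemma}\label{l:breg}
Let $\bar z$ and $r$ be as in Lemma~\ref{l:max}. There is a constant $K$ with the following property. If $z\in B(\bar z,r)$, $b\in\partial\Psi(z)$ and
\[
D(v):=\Phi(b+v)-\Phi(b)-[z,v]\le1,
\]
then $|q(v)|\le K\big(D(v)+[b,v]^2\big)$.
\end{lemma}

\begin{proof}
We have $b=\beta e$, where $e:=b(z)$ and $\beta:=\sigma(z)$ is bounded above and away from $0$. Write $b+v=tu$ with $t\ge0$ and $\|u\|=1$. Then
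\[
D(v)=\tfrac12(t-\beta)^2+t[z,e-u].
\]
Both terms are nonnegative, so $t\le\beta+\sqrt2$. From $t(u-e)=v-(t-\beta)e$ we get
\[
q(v)=t^2q(u-e)+(t-\beta)[e,v]-(t-\beta)^2q(e).
\]
By \eqref{e:touch}, the first term is at most $tD(v)/r$ in absolute value. The other two are bounded by $D(v)+[b,v]^2/(2\beta^2)$ and $2D(v)\sup_B|q|$, respectively.
\end{proof}

This does not yet make $\Phi$ a control function, because the points $b$ covered by the lemma need not fill an open set. For example, if $E$ is a Hilbert space and the norm is $|u|+|v|$ in the coordinates of Section~\ref{s:umd}, they all lie in the subspace $v=0$. We overcome this by conjugating $\Psi-q$ in place of $\Psi$. Define
\[
G(w):=\sup_{z\in Z}\big([z,w]-\Psi(z)+q(z)\big).
\]
By \eqref{e:normalize}, $G$ is finite, convex and continuous. By Fact~\ref{f:var}(ii), the set $A$ of those $w$ for which $\Psi-q-[\cdot,w]$ has a strong minimizer is dense.

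\begin{lemma}\label{l:point}
There is $\bar w\in A$ whose strong minimizer $\bar z$ lies in $Z_+$.
\end{lemma}

\begin{proof}
Take $z_1\in Z_+$ and $w_1\in\partial\Psi(z_1)$. Then $G(w_1)\ge\Phi(w_1)+q(z_1)>\Phi(w_1)$. By density, $G(\bar w)>\Phi(\bar w)$ for some $\bar w\in A$. Its minimizer $\bar z$ satisfies $G(\bar w)\le\Phi(\bar w)+q(\bar z)$, so $q(\bar z)>0$.
\end{proof}

\begin{proposition}\label{p:umd}
$E$ is UMD.
\end{proposition}

\begin{proof}
Take $\bar w,\bar z$ from Lemma~\ref{l:point}, and $r,K$ from Lemma~\ref{l:breg}. Let $w\in A$ be so close to $\bar w$ that its minimizer $z$ lies in $B(\bar z,r)$. Put
\[
b:=w+z,\qquad\beta:=\sigma(z),\qquad\delta(k):=\Psi(z+k)-\Psi(z)-[b,k].
\]
Minimality of $z$ means that $\delta\ge q$. By convexity, $\delta(k)\ge\delta(tk)/t\ge tq(k)$ for $0<t\le1$, so also $\delta\ge0$. Thus $b\in\partial\Psi(z)$, and the conjugate of $\delta$ is the function $D$ of Lemma~\ref{l:breg}. Furthermore,
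\[
R(h):=G(w+h)-G(w)-[z,h]=\sup_k\big([k,h]-\delta(k)+q(k)\big)\ge0 .
\]
We record two estimates, valid for all $k$ and $h$:
\begin{equation}\label{e:radial}
[b,k]^2\le2\beta^2\delta(k),\qquad[z,h]^2\le\Psi(z)R(2h).
\end{equation}
The first follows from $\Psi(z+k)\ge\frac12[b/\beta,z+k]^2=\frac12(\beta+[b,k]/\beta)^2$. For the second, take $k=tz$ in the supremum for $R(2h)$, use $\delta(tz)=t^2\Psi(z)$ and $q(tz)\ge0$, and optimize over $t\in\RR$.

Now put $\mu:=2\delta-q$. From $\delta\ge\max\{0,q\}$ we get
\[
\mu\ge\max\{\delta,\ |q|,\ \delta-q\}.
\]
By \eqref{e:normalize} and Fact~\ref{f:var}(ii), the function $\mu-[\cdot,h]$ has a minimizer $k$ for a dense set of $h$. Fix such a pair, and let $a:=[k,h]$. Comparison with $0$ gives $\mu(k)\le a$. Hence
\[
\delta(k)\le a,\qquad|q(k)|\le a,\qquad R(2h)\ge2a-\mu(k)\ge a .
\]
The optimality condition at $k$ says that $v:=(h+k)/2\in\partial\delta(k)$. Therefore
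\[
D(v)=[k,v]-\delta(k)=\tfrac a2+q(k)-\delta(k)\le\tfrac a2 .
\]
Suppose that $R(2h)\le1$. Since $q(h)=4q(v)-a-q(k)$, Lemma~\ref{l:breg} yields
\[
|q(h)|\le2a+4K\big(\tfrac a2+[b,v]^2\big).
\]
Here $2[b,v]=[w,h]+[z,h]+[b,k]$. Using \eqref{e:radial}, we arrive at
\[
|q(h)|\le K_1\big(R(2h)+[w,h]^2\big),
\]
where $K_1$ is independent of $w$ and $h$.

Next, $R(2h)\le R(2h)+R(-2h)=\Delta_{2h}^2G(w)$, which is at most $1$ for $w$ near $\bar w$ and $h$ small. By density and continuity, and after replacing $2h$ by $h$, there is $K_2$ such that
\[
|q(h)|\le K_2\big(\Delta_h^2G(w)+[w,h]^2\big)
\]
for \emph{all} $w$ near $\bar w$ and \emph{all} small $h$.

It remains to absorb the last term. The function $\phi:=(q-q(\bar w))^2$ satisfies
\[
\Delta_h^2\phi(w)=2[w,h]^2+4(q(w)-q(\bar w))q(h)+2q(h)^2 .
\]
So $g:=K_2(2G+\phi)$ satisfies
\[
\Delta_h^2g(w)\ge\big(2-4K_2|q(w)-q(\bar w)|\big)|q(h)|\ge|q(h)|
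\]
on a small ball around $\bar w$. Apply Fact~\ref{f:kkv}.
\end{proof}

\section{Characterizations of UMD spaces and Hilbert spaces}\label{s:char}

We can now state the main result.

\begin{theorem}\label{t:main}
Let $\gamma\neq0$. Then the following are equivalent:
\begin{enumerate}
\item $E$ is UMD.
\item For some norm on $Z$, the projection $P_{C_\gamma}$ has a continuous selection on a neighborhood of $C_\gamma$.
\item For some norm on $Z$, every point has either one or two nearest points in $C_\gamma$, and $P_{C_\gamma}$ is single-valued and locally H\"older on all points within some fixed positive distance of $C_\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(iii): Use Theorems~\ref{t:formula} and~\ref{t:tube} with $\dim X=1$. (iii)$\Rightarrow$(ii): Clear. (ii)$\Rightarrow$(i): This is Proposition~\ref{p:umd}.
\end{proof}

The exponent in Theorem~\ref{t:tube} cannot be improved by any other choice of norm.

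\begin{theorem}\label{t:holder}
Let $\gamma\ne0$ and $0<\alpha\le1$. Then $Z$ has a norm that is $\alpha$-regular for $C_\gamma$ if and only if $E$ is UMD and both $E$ and $E^*$ have type $1+\alpha$. In particular, a locally Lipschitz selection exists for some norm if and only if $E$ is isomorphic to a Hilbert space.
\end{theorem}

\begin{proof}
If the condition holds, then $Z^*\cong Z$ has type $1+\alpha$. So $Z$ has cotype $s=1+1/\alpha$, and Theorem~\ref{t:tube} applies.

Conversely, let the norm be $\alpha$-regular and normalized as in Section~\ref{s:nec}. Then $E$ is UMD. Take $\bar w,\bar z$ from Lemma~\ref{l:point} and $r$ from Lemma~\ref{l:max}. Let $z\in B(\bar z,r)$, $b:=b(z)$ and $y:=z/r-b$, so that $v_1(y)=b$. Because $W_1'$ is $\alpha$-H\"older on $r^{-1}B(\bar z,3r)$, there is $L$, independent of $z$, with
\[
W_1(y+k)\le W_1(y)+[k,b]+L\|k\|^{1+\alpha}\qquad(\|k\|\le1).
\]
For $v\in B$, this and \eqref{e:touch} give
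\[
[k,v-b]\le\tfrac1r[z,b-v]-q(v-b)+L\|k\|^{1+\alpha}\le\tfrac2r[z,b-v]+L\|k\|^{1+\alpha}.
\]
Taking the supremum over $v$, we obtain
\[
\sigma(z+\tfrac r2k)\le\sigma(z)+[\tfrac r2k,b]+\tfrac r2L\|k\|^{1+\alpha}.
\]
So $\Delta_k^2\sigma(z)=O(\|k\|^{1+\alpha})$, uniformly for $z\in B(\bar z,r)$ and $\|k\|\le r/2$. The same bound holds for $\psi:=\Psi-q-[\cdot,\bar w]$, because
\[
\Delta_k^2\psi(z)=\sigma(z)\Delta_k^2\sigma(z)+\tfrac12\sum_\pm\big(\sigma(z\pm k)-\sigma(z)\big)^2-2q(k).
\]
Since $\bar z$ is a strong minimizer of $\psi$, Lemma~\ref{l:type} with $\delta=r/2$ shows that $Z$ has type $1+\alpha$. Hence so do $E$ and $E^*$. The last assertion follows from Fact~\ref{f:type}(iii).
\end{proof}

Finally, we show that the two variables cannot be measured separately.

\begin{theorem}\label{t:sum}
Let $\gamma\ne0$, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ be any equivalent norms on $E$ and $E^*$. If the norm $(\|x\|_1^2+\|f\|_2^2)^{1/2}$ is regular for $C_\gamma$, then $E$ is isomorphic to a Hilbert space.
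\end{theorem}

\begin{proof}
The normalizations of Section~\ref{s:nec} preserve the form of the norm, and $E$ is reflexive. Write $\Phi(x,f)=\Phi_1(x)+\Phi_2(f)$, so that $\Psi(x,f)=\Phi_2^*(x)+\Phi_1^*(f)$.

By Fact~\ref{f:var}(ii), choose $b_1\in E\setminus\{0\}$ such that $f\mapsto\Phi_1^*(f)-f(b_1)$ has a strong minimizer $\bar f$; it is nonzero. Then choose $b_2\in E^*$ near $\bar f$ such that $\Phi_2^*-b_2$ has a strong minimizer $\bar x$. We have $b_2(\bar x)=\|b_2\|_2^2$, and $\bar x$ stays bounded as $b_2\to\bar f$. So $\bar f(\bar x)>0$ if $b_2$ is close enough to $\bar f$.

Thus $\bar z:=(\bar x,\bar f)\in Z_+$ is the strong minimizer of $\Psi-[\cdot,\bar b]$, where $\bar b:=(b_1,b_2)$. For $b$ near $\bar b$, all of $\partial\Phi(b)$ therefore lies near $\bar z$. Since $D(v)\le\Delta_v^2\Phi(b)$, Lemma~\ref{l:breg} gives
\begin{equation}\label{e:sum}
|q(v)|\le K\big(\Delta_v^2\Phi(b)+[b,v]^2\big)\qquad\text{for all $b$ near $\bar b$ and all small $v$.}
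\end{equation}

Let $E_0:=\ker b_2$, let $\ve>0$ be small, and let $B_0$ be the closed $\ve$-ball of $(E_0,\|\cdot\|_1)$. The constants $c_0,L,K_3>0$ below do not depend on $\ve$. Take $x,h\in B_0$ with $h\ne0$, and choose $g\in E^*$ with
\[
\|g\|_2=\ve^{3/2}\|h\|_1,\qquad g(h)\ge c_0\ve^{3/2}\|h\|_1^2 .
\]
Put $n:=\lfloor\ve/\|g\|_2\rfloor\ge\ve/(2\|g\|_2)$. The sum $\sum_{j=1}^n\Delta_g^2\Phi_2(b_2+jg)$ telescopes. So it is at most $2L\|g\|_2$, where $L$ is a Lipschitz constant of $\Phi_2$ near $b_2$. Hence some $f=jg$ satisfies
\[
\|f\|_2\le\ve,\qquad\Delta_g^2\Phi_2(b_2+f)\le4L\|g\|_2^2/\ve=4L\ve^2\|h\|_1^2 .
\]
Apply \eqref{e:sum} with $b=(b_1+x,b_2+f)$ and $v=(h,g)$. As $b_2(h)=0$, we have $[b,v]=f(h)+g(b_1+x)=O(\ve\|h\|_1)$. Therefore
\[
c_0\ve^{3/2}\|h\|_1^2\le K\Delta_h^2\Phi_1(b_1+x)+K_3\ve^2\|h\|_1^2 .
\]
Fixing $\ve$ small enough, we find $c>0$ such that $\varphi:=\Phi_1(b_1+\cdot)$ satisfies $\Delta_h^2\varphi(x)\ge c\|h\|_1^2$ for all $x,h\in B_0$.

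Define $\psi(\xi):=\sup_{x\in B_0}(\xi(x)-\varphi(x))$ on $E_0^*$. Writing any two points of $B_0$ as $x\pm h$, we get
\[
\Delta_k^2\psi(\xi)\le\sup_h\big(2k(h)-c\|h\|_1^2\big)=\|k\|^2/c .
\]
Also, $\psi$ is convex, continuous and coercive, so it has a minimizer. Lemma~\ref{l:type} with large $\delta$ shows that $E_0^*$ has type $2$, and hence so does $E^*$. Exchanging the roles of the two factors shows that $E$ has type $2$. Apply Fact~\ref{f:type}(iii).
\end{proof}

\begin{example}
Let $E=L_p$ be infinite-dimensional, where $1<p<\infty$ and $p\ne2$, let $p'=p/(p-1)$, and let $\gamma\ne0$. For the usual norm $(\|x\|_p^2+\|f\|_{p'}^2)^{1/2}$, the projection onto $\{\int xf=\gamma\}$ has no continuous selection on any neighborhood of the set. For the norm \eqref{e:norm} with $s=\max\{p,p'\}$, nearest points always exist, and near the set the projection is single-valued and locally H\"older with exponent $\min\{p,p'\}-1$. No norm gives a larger exponent. For $E=c_0$, $\ell_1$ or $C[0,1]$, no norm gives even a continuous selection.
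\end{example}

\begin{remark}
Continuity around a single point $\bar z\in C_\gamma$ imposes no condition on $E$. Indeed, split $Z=\RR\bar z\oplus\ker S\bar z$ and take the $\ell_1$-sum norm. Near $\bar z$, the set $C_\gamma$ is the graph of a $\frac12$-Lipschitz function over $\ker S\bar z$. So the nearest point is unique and is obtained by moving parallel to $\bar z$. This is why Lemma~\ref{l:point} has to locate a suitable point. We do not know whether existence and uniqueness of nearest points around $C_\gamma$, without continuity, already force $E$ to be UMD.
\end{remark}

\end{document}
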